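\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\operatorname{R}}
\newcommand{\Loss}{\Delta\!\operatorname{R}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\Class}{\mathcal{M}_N(d,\beta)}

\title{\bf The price of computation in Markov random fields:\\
An exact bound for joint estimation and prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a binary Markov random field is fitted to training data
and then used to denoise a fresh sample. We determine how much
mean-squared error an efficient method must give up relative to the
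Bayes optimum. For degree at most $d$ and couplings at most $\beta$ in
absolute value, the loss per node, in the worst case over models and
noise levels, is exactly $m_*^2$, provided that one-way functions
exist. Here $m_*$ is the spontaneous magnetization of the $d$-regular
tree. The lower bound permits unlimited training and any fitted model,
whether ``right'' or ``wrong''. If exponentially secure local
pseudorandom generators exist, it holds at every sufficiently small
constant signal-to-noise ratio, and against predictors of exponential
size. In particular, Bayes-optimal prediction is tractable precisely
up to the tree uniqueness threshold. We also show that inconsistent
estimation can be necessary: on some ensembles the reweighted
sum-product scheme is nearly Bayes optimal, while every efficient
method that is handed the true parameters loses the full amount
$m_*^2$. On the square grid, we show under the stronger assumption
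that loss $\eps$ costs $\exp(\widetilde\Theta(1/\eps))$ operations.
\end{abstract}

{\footnotesize\noindent{\bf Keywords:} Markov random field; Ising
model; denoising; prediction error; variational method; inconsistent
estimation; computational phase transition; pseudorandom generator.}

\section{Introduction}

A Markov random field is usually fitted in order to be used, for
instance to remove noise from a new signal. The optimal predictor is a
posterior mean, which is intractable on general graphs, and so
practitioners use message-passing algorithms and other approximations.
The quantity that matters is then the accuracy of the whole procedure,
from training data to prediction.

Wainwright~\cite{Wai06} observed that the two stages of this procedure
should be designed together. If one convex surrogate is used both to
fit the model and to predict, then the parameter estimate is
inconsistent, but its bias offsets the error of the approximate
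predictor. He bounded the resulting loss in terms of a Lipschitz
constant, which can grow with the size of the graph, and raised the
general problem of quantifying what tractable methods lose relative to
exact ones. Two questions follow from this work. How close to the
Bayes optimum can the best efficient scheme come? And does a wrong
model help only to repair a particular algorithm, or can it beat every
efficient use of the true model?

Worst-case complexity theory does not answer either question. Inference
in Ising models of bounded degree is tractable below the tree
uniqueness threshold, by the method of Weitz~\cite{Wei06}, and NP-hard
above it~\cite{Sly10,SS14,GSV16}. A predictor, however, has two
advantages that these reductions do not allow for. It has been trained
on samples from the model, and it sees a noisy copy of \emph{every}
variable. The reductions store their bits in the phases of large
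gadgets, and a noisy observation of a large gadget reveals its phase.

\subsection{Overview}

We answer both questions for Ising models with degree at most $d$ and
couplings in $[-\beta,\beta]$. Let $m_*$ be the spontaneous
magnetization of the $d$-regular tree. Our main result
(Theorem~\ref{ThmMain}) is that, if one-way functions exist,
\[
\inf_{\text{efficient schemes}}\;\limsup_{N\to\infty}\;
\sup_{\text{models, noise levels}}
\big\{\text{MSE per node}-\text{Bayes MSE per node}\big\}\;=\;m_*^2 .
\]
Thus no method of training moves the uniqueness threshold, and beyond
the threshold a constant fraction of the signal variance can be lost.
On the other hand, Theorem~\ref{ThmWrong} gives ensembles on which the
inconsistent scheme of~\cite{Wai06} gains $m_*^2$ over every efficient
method based on the true parameters. No larger gain is possible.

The lower bounds use gadgets of two sizes. Small gadgets evaluate a
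pseudorandom generator, and are nearly invisible through the noise.
Large gadgets display the outputs of the generator, and contain almost
all of the nodes. Their size is tuned so that each one reveals a small
constant fraction of a bit. Together they determine the outputs almost
completely, but an efficient predictor cannot combine what they reveal.

Embedding cryptographic circuits in Markov random fields is an idea of
Bogdanov, Mossel and Vadhan~\cite{BMV08}; it was used for models with
hidden nodes by Moitra, Mossel and Sandon~\cite{MMS21}. The closest
earlier result is due to Risteski and Vuong~\cite{RV26}. They combine
such circuits with phase gadgets to show that learning to
\emph{sample} is hard just beyond the spectral threshold for Ising
models. Their problem has no noisy observation and no loss per node.
Denoising is known to be hard, under various assumptions, for other
kinds of priors~\cite{Song24,MV25}, whereas El Alaoui and
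Montanari~\cite{EM21} show that local estimators are nearly optimal on
amenable graphs. Our gadgets come from~\cite{Cai16,MMS12}, and our upper
bound is a direct use of Weitz's tree~\cite{Wei06}. The new
contributions are the matching lower bound and its consequences.

Section~\ref{SecBack} states the problem and the assumptions.
Section~\ref{SecCons} constructs the hard models, and
Section~\ref{SecAnal} analyzes them along with two tractable
predictors. Section~\ref{SecBounds} derives the main performance
bounds. Section~\ref{SecGrid} treats the square grid, and
Section~\ref{SecDisc} lists what remains open.

\section{Background and problem statement}
\label{SecBack}

\subsection{Binary Markov random fields}

Fix $d\ge3$ and $\beta>0$. Let $\Class$ be the class of distributions
\[
p(x;\theta)\;\propto\;\exp\Big\{\sum_s\theta_sx_s+
\sum_{(s,v)\in E}\theta_{sv}x_sx_v\Big\},\qquad x\in\{\pm1\}^N,
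\]
on graphs of maximum degree at most $d$, with $|\theta_{sv}|\le\beta$
and $|\theta_s|\le1$. Define
\[
f_\theta(a):=\atanh(\tanh\theta\,\tanh a),\qquad\text{so that}\qquad
f_\theta'(a)=\frac{\sinh2\theta}{\cosh2\theta+\cosh2a}.
\]
Let $h_*$ be the largest solution of $h=(d-1)f_\beta(h)$, and set
\begin{equation}
m_*=m_*(d,\beta):=\tanh\big(d\,f_\beta(h_*)\big).
\end{equation}
This is the mean spin in the plus state of the ferromagnet on the
$d$-regular tree. It is positive if and only if
$\beta>\beta_c:=\atanh\frac1{d-1}$.

\subsection{Joint estimation and prediction}

A new sample $X\sim p(\cdot\,;\theta)$ is observed as
\begin{equation}
\label{EqnObs}
Y=\sqrt t\,X+W,\qquad W\sim \mathcal N(0,I_N),
\end{equation}
where $t>0$ is the signal-to-noise ratio (SNR). For a predictor
$\xhat(Y)\in[-1,1]^N$, the risk and the loss are
\[
\Risk(\xhat):=\frac1N\E\|\xhat-X\|^2,\qquad
\Loss(\xhat):=\Risk(\xhat)-\Risk\big(\E[X\mid Y]\big)
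=\frac1N\E\big\|\xhat-\E[X\mid Y]\big\|^2 .
\]
The Gaussian mixture model of~\cite{Wai06}, with means $\pm1$, common
variance $\varsigma^2$ and SNR parameter $\alpha$, reduces
to~\eqref{EqnObs} with $t=\alpha^2/(\alpha^2\varsigma^2+1-\alpha^2)$.
The loss for the mixture variable is $(1-t\varsigma^2)^2\Loss$, and this
factor tends to one as $t\to0$.

A \emph{joint scheme} receives the graph, the SNR and independent
samples from $p(\cdot\,;\theta)$, and returns a predictor. It is
\emph{efficient} if training and prediction take time polynomial in
$N$. In the lower bounds we charge only for prediction. A predictor of
\emph{size} $B$ is a Boolean circuit of size $B$ that reads each $Y_s$
through an arbitrary fixed quantizer and outputs $\xhat$ in binary.
Unless stated otherwise, the circuit may depend on $\theta$ and $t$ in
any way. This covers all methods of training. It also covers randomized
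predictors, since their coins can be fixed.

\subsection{Computational assumptions}

Some assumption is needed, because if
$\mathrm{NP}\subset\mathrm{P/poly}$ then circuits of polynomial size
approximate all posterior means. We use either of the following.
\begin{enumerate}
\item[(P)] There are one-way functions secure against circuits of
polynomial size.
\item[(E)] There are constants $k,c>0$ and, for all large $n$, maps
$g:\{\pm1\}^n\to\{\pm1\}^{2n}$ in which each output depends on at most
$k$ inputs, such that no circuit of size $2^{cn}$ distinguishes $g(u)$,
for uniform $u$, from a uniform string with advantage above $2^{-cn}$.
\end{enumerate}
Generators as in (E) are conjectured to arise from Goldreich's
construction~\cite{Gol00}. Applebaum~\cite{App17} derives exponentially
secure local generators with linear stretch from exponentially hard,
almost regular, local one-way functions.

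Let $D$ be a fixed power of two. Under (P) there is a generator
$g:\{\pm1\}^n\to\{\pm1\}^{Dn}$ of polynomial size against which circuits
of polynomial size have advantage $o(1)$~\cite{HILL99}. Under (E),
composing $\log_2D$ generators gives output length $Dn$, with new
constants $k$ and $c\le1$.

Given an accuracy $\eps>0$, we prove lower bounds for all large $N$ in
two regimes.
\begin{description}
\item[Regime P.] Assumption (P) holds, and $t=N^{-b}$ for an arbitrary
fixed $b\in(0,1)$. A predictor is \emph{small} if its size is at most
an arbitrary fixed polynomial in $N$.
\item[Regime E.] Assumption (E) holds, and $t$ is any constant in
$(0,t_0]$. A predictor is \emph{small} if its size is at most
$2^{c_0N}$. The constants $t_0(d,\beta,\eps)\in(0,1]$ and
$c_0(d,\beta,\eps,t)>0$ are supplied by the proof.
\end{description}

\section{Construction of hard models}
\label{SecCons}

Throughout this section $\beta>\beta_c$ and $\eps\in(0,1/2)$. We first
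encode a generator in an Ising model with strong couplings, and then
simulate that model within the class $\Class$.

\subsection{The logical model}

\begin{lemma}
\label{LemLogic}
Let $g:\{\pm1\}^n\to\{\pm1\}^M$, where $M=Dn$, be computed by a NAND
circuit. There is a function $H:\{\pm1\}^S\to\{0,1,2,\dots\}$ of the
form $\mathrm{const}+\sum J_{ii'}\sigma_i\sigma_{i'}$, with bounded
degree and bounded coefficients, and with $S$ linear in the size of the
circuit, that has the following properties.
\begin{enumerate}
\item[(a)] It has exactly $2^{n+1}$ zeros, indexed by
$(u,\rho)\in\{\pm1\}^n\times\{\pm1\}$. On $M$ designated spins
$o_1,\dots,o_M$, the zero with index $(u,\rho)$ equals $\rho\,g(u)$.
\item[(b)] If each output of $g$ depends on at most $k$ inputs, then we
can arrange that $S\le C_1n$, and that every $\sigma$ is within Hamming
distance $C_1H(\sigma)$ of a zero. Here $C_1=C_1(k,D)$.
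\end{enumerate}
\end{lemma}

\begin{proof}
Give each gate four spins of its own: a copy of each of its three
wires, and a reference spin $\rho$. A copy $\sigma$ represents the bit
$(1+\sigma\rho)/2$. For input bits $a,a'$ and complemented output bit
$a''$, charge the penalty $aa'-2(a+a')a''+3a''$. This is zero if the
gate is correct and a positive integer otherwise. As a polynomial in
the four spins, it has only constant and quadratic terms.

Add one more copy of every input and output wire, and call the latter
$o_1,\dots,o_M$. The copies of each wire form a cloud, and the
reference spins form one further cloud. As in~\cite{PY91}, place a
bounded-degree expander on each cloud, and charge $(1-\sigma\sigma')/2$
on each of its edges. Let $H$ be the total penalty. Claim (a) follows.

For (b), compute each output by a private circuit of constant size. By
expansion, rounding every cloud to its majority changes $O(H(\sigma))$
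spins. After this, $O(H(\sigma))$ gates are incorrect. Recomputing the
private circuits that contain them changes $O(H(\sigma))$ more spins,
and produces a zero.
\end{proof}

\subsection{Two kinds of gadget}

\paragraph{Hidden gadgets:} Fix a rational $\beta'\in(\beta_c,\beta]$.
We use the following form of Sly's gadget~\cite{Sly10}.

\begin{lemma}[Cai et al.~\cite{Cai16}]
\label{LemHidden}
There is a constant $q\in(0,1)$ with the following property. For all
$K\ge1$ and $\delta\in(0,1)$, there is a graph of maximum degree $d$ on
$\mathrm{poly}(K,1/\delta)$ nodes, with $K$ terminals of degree at most
$d-1$, and a $\pm1$-valued phase function of its spins, such that under
the zero-field ferromagnet with coupling $\beta'$,
\[
e^{-\delta}\;\le\;
\frac{\Prob(\text{phase}=\sigma,\ \text{terminals}=\eta)}
{\frac12\prod_{i=1}^K\frac{1+q\sigma\eta_i}{2}}\;\le\;e^{\delta}
\qquad\text{for all }\sigma,\eta .
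\]
\end{lemma}

\noindent In~\cite{Cai16} this property is called supporting balanced
nearly-independent phase-correlated spins. It is stated there for
antiferromagnets on bipartite graphs in the non-uniqueness region.
Reversing the spins on one side gives the version above; the two
terminal biases are opposite because the field is zero.

\paragraph{Display gadgets:} Consider a graph on $L$ nodes, some of
which are designated as ports. For $z=\pm1$, define
\begin{equation}
\label{EqnDisplay}
\nu_z(x)\;\propto\;\exp\Big\{\beta\sum_{(s,v)}x_sx_v\Big\}
\prod_{\text{ports }s}\big(1+z\,x_s\,q\tanh\beta\big).
\end{equation}
Then $\nu_-(x)=\nu_+(-x)$, and the normalizing constant does not depend
on $z$. Write $\bar x$ for the average spin.

\begin{lemma}
\label{LemDisplay}
There is a constant $K_1=K_1(d,\beta,\eps)$ such that, for every large
even $L$, some graph of maximum degree $d$ on $L$ nodes, with $K_1$
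ports of degree $d-1$, satisfies $\E_{\nu_+}[\bar x]\ge m_*-\eps$.
\end{lemma}

\noindent The proof is given in Appendix~\ref{AppDisplay}.

\subsection{Assembly}

Fix $\lambda\ge1$ and let $\pi(\sigma)\propto e^{-\lambda H(\sigma)}$.
Take one hidden gadget for each logical spin $i\le S$, and write
$\sigma_i$ for its phase. For independent spins $\eta,\eta'$ with means
$q\sigma_i$ and $q\sigma_{i'}$, we have
\[
\E e^{\theta\eta\eta'}=\cosh\theta\,(1+q^2\sigma_i\sigma_{i'}\tanh\theta)
\;\propto\;\exp\{\sigma_i\sigma_{i'}\atanh(q^2\tanh\theta)\}.
\]
Each coupling of $-\lambda H$ can therefore be realized exactly, under
this product law, by $O(\lambda)$ edges between terminals with weights
in $[-\beta,\beta]$. Add these edges. For each $j\le M$ add a display
gadget, and join its ports to terminals of gadget $o_j$ by edges of
weight $\beta$. We use each terminal at most once, which is possible
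with $K=O(\lambda)+K_1$.

We call the resulting zero-field model a \emph{block}. It has maximum
degree $d$, and consists of $ML$ display nodes and some number $N_0$ of
hidden nodes. Let $x^j$ denote the spins of display $j$, and put
$z_j:=\sigma_{o_j}$. Summing over the hidden spins with given phases,
and applying Lemma~\ref{LemHidden} to each gadget, gives
\begin{equation}
\label{EqnCompare}
e^{-2\delta S}\;\le\;
\frac{\Prob(\sigma,x^1,\dots,x^M)}{\pi(\sigma)\prod_j\nu_{z_j}(x^j)}
\;\le\;e^{2\delta S}.
\end{equation}

It remains to choose the parameters. Take $D$ to be a power of two and
$L$ to be even, with
\begin{equation}
\label{EqnParams}
\tau:=\eps^2/18,\qquad D\ge\frac{96}{\eps^2\tau},\qquad M=Dn,\qquad
\tau/4\le tL\le\tau .
\end{equation}

\paragraph{Regime P:} Set $\lambda=2S$ and $\delta=1/(nS)$, so that
$N_0$ is polynomial in $n$. Take $n=\lfloor N^a\rfloor$, where $a>0$ is
so small that $tN_0\to0$ and $a+b<1$. Let $\mathcal G$ be the set of
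zeros of $H$.

\paragraph{Regime E:} Use Lemma~\ref{LemLogic}(b). Choose constants
$\zeta,\delta,\lambda>0$, in this order, such that a Hamming ball of
radius $\zeta n$ in $\{\pm1\}^S$ has at most $2^{cn/4}$ points, and
\[
e^{2\delta S}\le2^{cn/4},\qquad 2^Se^{-\lambda\zeta n/C_1}\le2^{-n}.
\]
Then $N_0\le C_2n$ for a constant $C_2$ that does not depend on $t$.
Choose $t_0$ so small that, for $t\le t_0$, Lemma~\ref{LemDisplay}
applies, $N_0\le\eps ML$, and $e^{2tN_0}\le2^{cn/4}$. Take
$n=\lfloor\eps N/(2DL)\rfloor$. Let $\mathcal G$ be the set of $\sigma$
within distance $\zeta n$ of a zero of $H$.

\medskip
In both regimes, for large $N$, we have $N_0\le\eps ML$ and a block has
at most $\eps N$ nodes. Since $\pi(H\ge w)\le2^Se^{-\lambda w}$, the
comparison~\eqref{EqnCompare} gives
\begin{equation}
\label{EqnGood}
\Prob(\sigma\notin\mathcal G)=o(1),\qquad|\mathcal G|\le e^{2n}.
\end{equation}
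The \emph{hard model} consists of as many disjoint blocks as fit into
$N$ nodes. The remaining nodes, at most $\eps N$ in number, are
isolated and have zero field.

\section{Analysis}
\label{SecAnal}

We first bound the loss of two tractable predictors on arbitrary models
in $\Class$. We then compare small predictors with the Bayes predictor
on the hard model.

\subsection{Two tractable predictors}

\paragraph{The interval predictor:} The posterior is an Ising model
with fields $\gamma_v=\theta_v+\sqrt t\,Y_v$. By Weitz's
construction~\cite{Wei06}, its marginal at $s$ equals the root marginal
on the tree of self-avoiding walks from $s$. In this tree, a walk that
closes a cycle ends in a leaf, which is pinned to $\pm1$ by a rule
depending only on the graph. Hence $\E[X_s\mid Y]=\tanh a_s$, where
\[
a_v=\gamma_v+\sum_{\text{children }v'}f_{\theta_{vv'}}(a_{v'}),
\]
and $a_v=\pm\infty$ at pinned leaves. Cut the tree at depth $r$, assign
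the interval $[-\infty,\infty]$ to the unpinned nodes at that depth, and
propagate intervals through the recursion. Applying $\tanh$ at the root
gives an interval that contains $\E[X_s\mid Y]$. The \emph{interval
predictor} returns its midpoint.

Let $w_0=\infty$, $w_{i+1}=(d-1)f_\beta(w_i)$ and
$m_r=\tanh(df_\beta(w_{r-1}))$. Then $w_i\downarrow h_*$ and
$m_r\downarrow m_*$. For a standard Gaussian $G$, define
$\chi(t):=(d-1)\,\E f_\beta'(\sqrt t\,G)$.

\begin{proposition}
\label{PropInterval}
For every model in $\Class$, the interval predictor of depth $r$
satisfies
\begin{enumerate}
\item[(a)] $|\xhat_s-\E[X_s\mid Y]|\le m_r$ for all $s$ and $Y$;
\item[(b)] $\Loss(\xhat)\le2\beta d\,\chi(t)^{r-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $|f_\theta'|\le f_\beta'$, and $f_\beta'$ is even and
decreasing in $|a|$. Thus $f_\theta$ maps an interval of half-width $w$
to one of half-width at most $f_\beta(w)$. (That zero field is the
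worst case on a tree was observed in~\cite{BKMP05}.) By induction, the
half-width is at most $w_i$ at depth $r-i\ge1$, and at most
$df_\beta(w_{r-1})$ at the root. The same reasoning applies to $\tanh$.

(b) Consider a tree node at depth less than $r$ that corresponds to a
walk ending at $v$. Its unpinned descendants correspond to vertices
other than $v$. Given $X$ and all noise variables except $W_v$, its
interval is therefore a fixed interval translated by $\sqrt t\,W_v$.
The function $a\mapsto\E f_\beta'(a+\sqrt t\,G)$ is a convolution of
symmetric unimodal functions, so it is largest at zero. Applying
$f_\theta$ thus multiplies the expected width by at most
$\chi(t)/(d-1)$. Each node at depth $r$ contributes at most $2\beta$ to
the width of its parent. The expected width at the root is therefore at
most $2\beta d\,\chi(t)^{r-1}$, and this bounds the squared error.
\end{proof}

\paragraph{The reweighted scheme:} This is the scheme of~\cite{Wai06},
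with the convexified Bethe entropy
\begin{equation}
\label{EqnBethe}
\sum_sH_s-\frac1d\sum_{(s,v)\in E}I_{sv}
\end{equation}
defined on locally consistent pseudomarginals. Here $H_s$ is a node
entropy and $I_{sv}$ is an edge mutual information. The scheme fits a
parameter $\widehat\theta$ for which the maximizer of expected energy
plus~\eqref{EqnBethe} matches the marginals of the data. It then adds
$\sqrt t\,Y$ to the fields, and returns the node means of the new
maximizer. As in~\cite{Wai06}, we analyze it in the limit of infinite
data.

\begin{proposition}
\label{PropTRW}
For every model in $\Class$, the reweighted scheme satisfies
$\|\xhat-\E X\|\le2\sqrt t\,\|Y\|$. For $t\le1$ and every $r\ge1$, its
loss is at most $\big(m_r+(d^r+2)\sqrt{2t}\big)^2$.
\end{proposition}

\begin{proof}
The expression~\eqref{EqnBethe} equals
\[
\sum_s\Big(1-\frac{\deg s}{2d}\Big)H_s+
\frac1{2d}\sum_{(s,v)\in E}(H_{s|v}+H_{v|s}).
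\]
Conditional entropies are concave, and the second derivative of $H_s$
in the mean spin is at most $-1$. The objective is therefore
$\frac12$-strongly concave in the node means. Its maximizer has node
means $\E X$ before the fields are added, and $\xhat$ afterwards.
Adding the two optimality inequalities gives
$\frac12\|\xhat-\E X\|^2\le\langle\sqrt t\,Y,\xhat-\E X\rangle$, which
proves the first claim.

The interval predictor at $s$ is $1$-Lipschitz in the field of each of
at most $d^r$ tree nodes, and $\E[tY_v^2]\le2t$. It is therefore within
$d^r\sqrt{2t}$ of a constant in $L^2$. By
Proposition~\ref{PropInterval}(a), the standard deviation of
$\E[X_s\mid Y]$ is at most $m_r+d^r\sqrt{2t}$. The triangle inequality
gives the second claim.
\end{proof}

\subsection{Prediction in the hard model}

In this subsection a predictor may read two observations $Y,Y'$ of the
form~\eqref{EqnObs}, with independent noise. We begin with two lemmas
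about the displays of a single block. They use only the
parameters~\eqref{EqnParams} and the symmetry $\nu_-(x)=\nu_+(-x)$.
Define the event
\[
T:=\Big\{\sum_{j=1}^M\langle\xhat^j,X^j\rangle\ge\eps ML\Big\}.
\]

\begin{lemma}
\label{LemFool}
Fix a small predictor, and fix the observations outside the displays
at arbitrary values. Let $\varphi(z)$ be the probability of $T$ when
the $X^j\sim\nu_{z_j}$ are independent. For every $e\in\{\pm1\}^M$, the
quantity $\E_u\,\varphi(e\cdot g(u))$, with the product taken
coordinatewise, is $o(1)$ in regime P and at most $3\cdot2^{-cn}$ in
regime E. These bounds are uniform in all the choices made.
\end{lemma}

\begin{proof}
First let $z$ be uniform, so that the displays are independent and each
spin is unbiased. The mutual information between $X^j$ and its two
observations is at most $\frac L2\log(1+2t)\le\tau$. By Pinsker's
inequality, each posterior mean has second moment at most $2\tau$. The
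variables $A_j:=\frac1L\|\E[X^j\mid Y,Y']\|_1\in[0,1]$ are thus
independent, with means at most $\sqrt{2\tau}=\eps/3$. Given the
observations, the variables $\frac1L\langle\xhat^j,X^j\rangle\in[-1,1]$
are independent, with means at most $A_j$. Two applications of
Hoeffding's inequality give
\[
\E_z\,\varphi(z)\le e^{-2\eps^2M/9}+e^{-\eps^2M/18}\le2e^{-n}.
\]

For a given $z$, we can generate the experiment by drawing
$\xi^j\sim\nu_+$ together with two observations of it, and multiplying
all three by $z_j$. Fix these draws. Each quantized observation then
takes one of two fixed values, selected by a bit of $z$. The indicator
of $T$ is therefore computed from $z$ by a circuit whose size is
polynomial in $N$ and in the size of the predictor. This is polynomial
in $n$ in regime P. It is at most $2^{cn}$ in regime E, once $c_0$ is
small enough. Apply the security of $g$ to this circuit, with its input
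multiplied by $e$, and average over the draws.
\end{proof}

\begin{lemma}
\label{LemDecode}
Let $m\in[0,1]$, and let $\mathcal C\subset\{\pm1\}^M$ have at most
$e^{2n}$ elements. Suppose that, with probability $1-o(1)$, some
$z\in\mathcal C$ satisfies $\frac1M\sum_jz_j\bar X^j\ge m-2\eps$. Then
some function of $V:=\operatorname{sign}(Y')$ has average squared error
at most $1-m^2+8\eps+o(1)$ on the display nodes.
\end{lemma}

\begin{proof}
Given $X$, the signs $V_s$ are independent with means $\kappa X_s$,
where $\kappa=\Prob(|G|\le\sqrt t)\ge\sqrt t/2$. By~\eqref{EqnParams},
we have $\eps^2\kappa^2ML/2\ge\eps^2\tau M/32\ge3n$. Hoeffding's
inequality and a union bound show that, with probability at least
$1-2e^{-n}$,
\[
\Big|\frac1M\sum_jz_j'\big(\bar V^j/\kappa-\bar X^j\big)\Big|\le\eps
\qquad\text{for all }z'\in\mathcal C .
\]
Let $\widehat z$ maximize $\sum_jz_j'\bar V^j$ over $\mathcal C$. Then
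$\frac1M\sum_j\widehat z_j\bar X^j\ge m-4\eps$ with probability
$1-o(1)$. On this event, predicting $m\widehat z_j$ throughout display
$j$ has average squared error at most $1+m^2-2m(m-4\eps)$.
\end{proof}

\begin{proposition}
\label{PropHard}
In either regime, the hard model has the following properties for all
large $N$.
\begin{enumerate}
\item[(a)] Every small predictor that reads $(Y,Y')$ has risk at least
$1-7\eps$.
\item[(b)] Some function of $\operatorname{sign}(Y')$ has risk at most
$1-m_*^2+11\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consider one block, and condition on all observations outside it.
We claim that $\Prob(T)=o(1)$. Let $\Prob_0$ be the law under which the
observations of the hidden nodes are replaced by pure noise. The
likelihood ratio $d\Prob/d\Prob_0$ has second moment $e^{2tN_0}$ under
$\Prob_0$, so the Cauchy--Schwarz inequality gives
\[
\Prob(T,\ \sigma\in\mathcal G)^2\;\le\;
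e^{2tN_0}\,\Prob_0(T,\ \sigma\in\mathcal G).
\]
Since $H$ has $2^{n+1}$ zeros, $\pi(\sigma)\le2^{-n-1}$ for all
$\sigma$. Every element of $\mathcal G$ is obtained from a zero by one
of $Q$ patterns of sign changes, where $Q=1$ in regime P and
$Q\le2^{cn/4}$ in regime E. By~\eqref{EqnCompare} and
Lemma~\ref{LemLogic}(a),
\begin{equation}
\label{EqnKey}
\Prob(T,\ \sigma\in\mathcal G)^2\;\le\;
e^{2tN_0}\,e^{2\delta S}\,Q\;\sup\E_u\,\varphi(e\cdot g(u)),
\end{equation}
where the supremum is over $e$ and over the observations outside the
displays. In regime P, the prefactor is $1+o(1)$. In regime E it is at
most $2^{3cn/4}$; as usual in leakage-resilient cryptography,
exponential security pays for a small linear amount of leakage. In both
cases Lemma~\ref{LemFool} shows that~\eqref{EqnKey} is $o(1)$. The claim
now follows from~\eqref{EqnGood}.

At most $2\eps N$ nodes lie outside the displays. Summing over blocks
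gives $\frac1N\E\langle\xhat,X\rangle\le3\eps+o(1)$. Part (a) follows
because $\Risk(\xhat)\ge1-\frac2N\E\langle\xhat,X\rangle$.

(b) In each block, let $\mathcal C$ be the restriction of $\mathcal G$
to the output spins. By Lemma~\ref{LemDisplay}, Hoeffding's inequality
and~\eqref{EqnCompare},
\[
\Prob\Big(\frac1M\sum_jz_j\bar X^j<m_*-2\eps\Big)
\le e^{2\delta S}e^{-\eps^2M/2}=o(1).
\]
In view of~\eqref{EqnGood}, Lemma~\ref{LemDecode} applies with $m=m_*$.
Predict zero outside the displays. The risk is then at most
$1-(1-2\eps)m_*^2+8\eps+o(1)$.
\end{proof}

\section{Performance bounds}
\label{SecBounds}

\subsection{The loss of the best efficient scheme}

\begin{theorem}
\label{ThmMain}
Fix $d\ge3$, $\beta>0$ and $\eps>0$.
\begin{enumerate}
\item[(a)] There is an efficient joint scheme such that, for every
model in $\Class$ and every SNR, $\Loss\le m_*^2+\eps$ with probability
at least $1-1/N$ over the training data.
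\item[(b)] In each of the regimes P and E, and for all large $N$, there
is a zero-field model in $\Class$ on which every small predictor has
$\Loss\ge m_*^2-\eps$.
\end{enumerate}
\end{theorem}

\noindent We discuss some consequences before giving the proof.

\paragraph{Effect of coupling strength:} Under (P), arbitrarily small
loss can be achieved efficiently over the whole class if and only if
$\beta\le\beta_c$. The loss grows quickly beyond this point. For $d=4$
the threshold is $\beta_c\approx0.347$, and at $\beta=0.5$ we already
have $m_*^2\approx0.86$. For comparison, the constant predictor zero has
risk one. The parameters of the hard models are easy to estimate, so
all of the difficulty lies in prediction.

\paragraph{Effect of low SNR:} For a fixed model, the loss of the
reweighted scheme vanishes as $t\to0$~\cite{Wai06}. Under (E), this
cannot hold uniformly in $N$ for any efficient scheme. If we let
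$N\to\infty$ and then $t\to0$, the worst-case loss remains at least
$m_*^2$. By Proposition~\ref{PropTRW}, the reweighted scheme attains
this value. In this limit it is therefore minimax optimal among all
efficient methods.

\paragraph{Effect of high SNR:} Some upper limit on $t$ is necessary in
part (b). By Proposition~\ref{PropInterval}(b), the loss can be made
arbitrarily small whenever $\chi(t)<1$. This holds for all large $t$.
Expanding $f_\beta'$ at zero shows that, near the threshold, it holds as
soon as $t$ exceeds a constant multiple of $\beta-\beta_c$. Strong random
fields are used in a related way in~\cite{HLPRW21}.

\paragraph{Effect of large degree:} The result has an analogue for
graphs of unbounded degree.

\begin{corollary}
\label{CorWidth}
Consider the models on arbitrary graphs with $|\theta_s|\le1$ and
$\sum_v|\theta_{sv}|\le\omega$ for all $s$. Theorem~\ref{ThmMain} holds
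for this class, with $m_*$ replaced by the largest solution of
$m=\tanh(\omega m)$.
\end{corollary}

\subsection{The benefit of inconsistency}

In the limit of infinite data, a consistent estimator returns $\theta$.
A scheme that passes this estimate to an inference algorithm is
therefore a \emph{plug-in predictor}: a circuit that is chosen before
the model, and receives $\theta$ and $Y$ as inputs.

\begin{theorem}
\label{ThmWrong}
Fix $d\ge3$, $\beta>\beta_c$ and $\eps>0$. In each of the regimes P and
E, and for all large $N$, there is a distribution over models in
$\Class$ such that, on average over the model,
\begin{enumerate}
\item[(a)] every small plug-in predictor has $\Loss\ge m_*^2-\eps$;
\item[(b)] the reweighted scheme has $\Loss\le\eps$.
\end{enumerate}
All of these models have the same graph and the same couplings.
\end{theorem}

\noindent The separation is the largest possible, since the interval
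predictor is a plug-in predictor. Its source is that the fitted
parameter $\widehat\theta$ records the marginals of the data, which
cannot be computed efficiently from $\theta$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
(a) With polynomially many samples and in polynomial time, we can
estimate $\theta$ to $\ell_1$ error $\eps'$ with probability at least
$1-1/N$~\cite{KM17}. Clip the estimate to the parameter ranges of
$\Class$. For every $Y$, the resulting posterior probabilities are
within a factor $e^{2\eps'}$ of the true ones, so the posterior means
differ by $O(\eps')$. Run the interval predictor on the estimated
model. By Proposition~\ref{PropInterval}(a), its loss is at most
$(m_r+O(\eps'))^2$. This is at most $m_*^2+\eps$ for suitable constants
$r$ and $\eps'$. Since the predictor is Lipschitz in the fields, finite
precision suffices.

(b) There is nothing to prove if $m_*=0$. Otherwise, $Y$ and $Y'$ have
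the same joint law with $X$, so Proposition~\ref{PropHard}(b) bounds the
Bayes risk by $1-m_*^2+11\eps$. Proposition~\ref{PropHard}(a) then gives
$\Loss\ge m_*^2-18\eps$. Rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorWidth}]
We have $f_{|\theta|}(w)\le|\theta|\tanh w$. The half-widths in
Proposition~\ref{PropInterval}(a) are thus bounded by the iterates of
$w\mapsto\omega\tanh w$. A tree of constant depth $r$ has $O(N^r)$
nodes, and the estimator of~\cite{KM17} applies to this class. This
gives the upper bound. For the lower bound, the class contains
$\mathcal M_N(d,\omega/d)$ for every $d$. As $d\to\infty$, the map
$(d-1)f_{\omega/d}$ converges uniformly to $\omega\tanh$, so that
$m_*(d,\omega/d)$ converges to the stated value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmWrong}]
Draw $(X,Y,Y')$ from the hard model, and let $V=\operatorname{sign}(Y')$.
The law of $X$ given $V$ is the Ising model $\theta^V$ that has the same
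couplings and the fields $V_s\atanh\kappa$. These fields are at most one
in absolute value. We take the law of $\theta^V$ as our distribution
over models. Given $V$, the pair $(X,Y)$ is exactly a test instance for
$\theta^V$. Let $R_*$ denote the average Bayes risk, that is, the risk
of $\E[X\mid V,Y]$.

A plug-in predictor is a predictor for the hard model that reads
$(Y,Y')$. Its average risk is at least $1-7\eps$ by
Proposition~\ref{PropHard}(a), whereas $R_*\le1-m_*^2+11\eps$ by
Proposition~\ref{PropHard}(b). This proves (a), after rescaling $\eps$.

The interval predictor of a large constant depth is a small plug-in
predictor with loss at most $m_*^2+\eps$. Hence $R_*\ge1-m_*^2-8\eps$.
By Proposition~\ref{PropTRW}, the average risk of the reweighted scheme
exceeds that of $\E[X\mid V]$ by $O(\sqrt t)$. It is therefore at most
$1-m_*^2+11\eps+O(\sqrt t)$, and the average loss is at most
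$19\eps+O(\sqrt t)$. Decreasing $t_0$ and rescaling $\eps$ proves (b).
\end{proof}

\section{Models on the square grid}
\label{SecGrid}

The hard model is built from expanders, whereas the experiments
of~\cite{Wai06}, like most imaging applications, use a grid. There the
loss can be made small, and the question is the cost of doing so. In
this section the fields and couplings are unrestricted.

\begin{theorem}
\label{ThmGrid}
Consider Ising models on the $\ell\times\ell$ grid, and SNRs in an
interval $[t_1/2,t_1]$.
\begin{enumerate}
\item[(a)] For every model and every $\eps>0$, there are predictors that
use $\ell^2\,2^{O(1/\eps)}$ arithmetic operations and whose loss,
averaged over the interval, is at most $\eps$.
\item[(b)] Assume (E), and let $t_1$ be a sufficiently small constant.
There is $c'>0$ such that, for all large $\ell$, some model has the
following property. At every SNR in the interval, every predictor of
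size at most $2^{c'\ell/\log\ell}$ has loss at least
$c'/(\ell\log\ell)$.
\end{enumerate}
\end{theorem}

\noindent By (b), the exponent $1/\eps$ in (a) cannot be replaced by
$o\big(1/(\eps\log^2(1/\eps))\big)$. Part (a) is a standard blocking
argument, in the spirit of~\cite{EM21}. The difficulty in (b) is that a
planar circuit has long wires, and a bit repeated along a long wire is
visible through the noise. We instead transmit each bit as the total
flux of a random flow. This is a geometric form of the masking used by
Ishai, Sahai and Wagner~\cite{ISW03}.

\begin{proof}
(a) Partition the grid into $O(\ell^2/r^2)$ rectangles $B$ with sides at
most $r\le\ell$, and predict $\E[X_B\mid Y_B]$ on each. The law of $X_B$
is the product of the factors inside $B$ and one table indexed by its at
most $4r$ boundary spins. Transfer matrices therefore compute this
predictor in $2^{O(r)}$ operations. Writing $\mathcal H$ for entropy,
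the I-MMSE identity~\cite{GSV05} gives
\[
\int_0^\infty\Loss\,dt=\frac2{\ell^2}\Big(\sum_B\mathcal H(X_B)-\mathcal H(X)\Big)
\le\frac2{\ell^2}\sum_BI(X_B;X_{B^c})=O(1/r),
\]
since $I(X_B;X_{B^c})\le4r\log2$ by the Markov property. Take $r$ of
order $1/\eps$, or use the exact predictor if this exceeds $\ell$.

(b) Use the parameters~\eqref{EqnParams} with $\eps=1/30$. A single $L$
serves for the whole interval of SNRs. Take the constraints of
Lemma~\ref{LemLogic}(b), which involve $S=O(n)$ spins, and put
$w=\lceil\log n\rceil$.

\emph{Layout.} Divide the upper half-plane into unit cells, and place
logical spin $i$ in the cell $(10wi,0)$. Assign each constraint to the
cell of one of its spins, and send it a copy of each of its other spins.
The $e$-th copy follows a route up to height $10we$, across, and down
again. Its \emph{corridor} is the set of cells within $\ell_\infty$
distance $w$ of the route. Every cell lies in $O(1)$ corridors, and the
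layout has side $O(n\log n)$.

For each corridor, introduce one bit for every pair of adjacent cells
in it. Require the bits at each cell to have even parity, except at the
two end cells. There the parities must equal the transmitted bit and
its received copy, respectively. Adding all of these equations forces
the copy to be correct. The number of solutions does not depend on the
transmitted bit.

Each cell now has a constraint on $O(1)$ bits, which are private or
shared with a neighboring cell. Check this constraint by a planar NAND
circuit~\cite{McC81}, using the gate penalty of Lemma~\ref{LemLogic}
with the reference spin fixed to $+1$, and a field on the output. The
result is a planar graph of constant size. We realize it as a minor of
a grid patch of constant size, using equality penalties along the
contracted edges and between neighboring patches. The patch size does
not depend on $t_1$. Below each output spin $o_j$, attach a path of $L$
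nodes by equality penalties. These paths are the displays, so that
$\nu_z$ is a point mass and $m=1$. Unused edges have weight zero.

Multiply all penalties by a number so large that they all vanish with
probability $1-o(1)$. Up to this error, $(u,\rho)$ is uniform, and given
$(u,\rho)$ the flows are independent and uniform on their solution sets.
The construction fits in the grid with $n=\Theta(\ell/\log\ell)$.

\emph{Leakage.} The laws $\mathcal N(\pm\sqrt t,1)$ are at total
variation distance $O(\sqrt t)$. An observation can therefore be
generated from an erasure channel that reveals the spin with
probability $O(\sqrt t)$. Call a cell \emph{exposed} if any spin in its
patch is revealed. Cells are exposed independently of each other and of
the spins, with probability $p=O(\sqrt t)$.

Call a corridor \emph{blocked} if no path of unexposed cells within it
joins its end cells. In that case, by planar duality, the ends are
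separated by a set of exposed cells that is connected when diagonal
steps are allowed. Either this set has at least $w/2$ cells, or it has
$j<w/2$ cells and lies within distance $O(j)$ of an end. Counting
connected sets bounds the probability of blocking by
\[
O(nw^2)(Cp)^{w/2}+\sum_{j\ge1}O(j^2)(Cp)^j=O(p)+o(1),
\]
for small $p$. If a corridor is not blocked, then flipping the bits
along an unexposed path changes the transmitted bit, and changes nothing
in any exposed cell.

Let $I$ be the set of logical spins that lie in an exposed cell or are
transmitted through a blocked corridor. We have shown that, given the
erasure pattern, the law of the observations outside the displays
depends on $\sigma$ only through $\sigma_I$. Moreover
$\E|I|=O(pn)+o(n)$. For small $t_1$, Markov's inequality gives
$|I|\le cn/2$ with probability at least $1-\eps$. Summing
Lemma~\ref{LemFool} over the $2^{|I|}$ values of $\sigma_I$, we obtain
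\[
\Prob(T)\le\eps+3\cdot2^{-cn/2}+o(1)
\]
for every predictor of size at most $2^{c''n}$, where $c''>0$ is a small
constant.

Such a predictor has average squared error at least $1-4\eps-o(1)$ on the
displays. By Lemma~\ref{LemDecode}, the Bayes predictor has at most
$8\eps+o(1)$. The loss is a sum of non-negative terms over nodes, so it
is at least $ML/(2\ell^2)=\Omega(1/(\ell\log\ell))$.
\end{proof}

\section{Discussion}
\label{SecDisc}

We have determined the worst-case price of efficient computation for
joint estimation and prediction in Ising models, subject to
cryptographic assumptions. The constant $m_*^2$ is both the loss that no
training can remove on some models, and the largest loss that fitting a
wrong model removes on others.

Our formula describes the worst SNR, which is approached as $t\to0$. We
have not determined the loss at a given $t$, nor the smallest $t$ at
which it vanishes; the condition $\chi(t)<1$ is only sufficient. The
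results at constant SNR use assumption (E), and we do not know whether
(P) is enough there. For larger alphabets, both the self-avoiding walk
tree and the matching gadgets would need a replacement.

\appendix

\section{Proof of Lemma~\ref{LemDisplay}}
\label{AppDisplay}

For even $L$, choose $d$-regular graphs on $L$ nodes that converge
locally to the tree and have edge expansion bounded away from zero.
Random regular graphs have both properties. Let $p$ be the zero-field
ferromagnet with coupling $\beta$, and let $p^\pm$ be its conditional
laws given $\pm\bar x>0$. Let $\mu^\pm$ be the plus and minus states on
the tree. Montanari, Mossel and Sly~\cite{MMS12} prove that, under these
hypotheses, $p^+$ converges locally in probability to $\mu^+$. That is,
for every fixed radius, the marginal of $p^+$ on the ball around all but
$o(L)$ nodes is within $o(1)$ of the corresponding marginal of $\mu^+$.

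We also have $p(\bar x=0)\to0$. Indeed, given the spins outside an
independent set of size at least $L/(d+1)$, the remaining spins are
independent, with means bounded away from $\pm1$.

Choose a fixed number of edges uniformly at random. We claim that the
joint law of their spins under $p^+$ converges in probability to a
product of edge marginals of $\mu^+$. The plus state is tail trivial.
Hence the conditional law of an edge, given the spins at distance $r$,
converges in $L^1(\mu^+)$ to its unconditional law as $r\to\infty$. By
local convergence, the same holds under $p^+$, up to $o(1)$, at all but
$o(L)$ edges. The balls around the chosen edges are disjoint with
probability $1-o(1)$, and the Markov property proves the claim. Applying
it to two edges gives $\E\bar x\to m_*$ and $\E\bar x^2\to m_*^2$ under
$p^+$. Thus $\bar x\to m_*$ in $p^+$-probability.

For even $K_1$, choose $K_1/2$ disjoint edges along which this product
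convergence holds. Delete them, and declare their endpoints to be ports.
With $q'=q\tanh\beta$, the density of $\nu_+$ with respect to $p$ is
proportional to
\[
\prod_{\text{deleted }(s,v)}e^{-\beta x_sx_v}(1+q'x_s)(1+q'x_v).
\]
This is bounded above and away from zero, uniformly in $L$. It follows
that $\nu_+(\bar x=0)\to0$, and that $\bar x\to m_*$ in probability under
$\nu_+(\,\cdot\mid\bar x>0)$. The edge marginal of $\mu^\pm$ is
proportional to $\exp\{\beta x_sx_v\pm h_*(x_s+x_v)\}$. Consequently
\[
\frac{\nu_+(\bar x<0)}{\nu_+(\bar x>0)}\;\longrightarrow\;
\Big(\frac{1-q'\tanh h_*}{1+q'\tanh h_*}\Big)^{K_1}.
\]
Since $h_*>0$, we can choose $K_1$ so that this limit is at most
$\eps/4$. Then $\liminf_L\E_{\nu_+}[\bar x]\ge m_*-\eps/2$, as required.
\qed

\end{document}
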